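# How Often Must Players Leave the Feasible Set? Outages in Multiplayer Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiplayer combinatorial bandits under full information asymmetry, where each player sees only its own reward and an infeasible joint action pays nothing to anyone. Such *outages* are the players' only means of communication, and we ask how many are needed to learn. For feasible sets closed under abstention and rewards in $(0,1]$, we prove a dichotomy. Suppose every edge of the feasible polytope moves either one player or only players of one minimal infeasible action. Then the optimal $O(\sqrt T)$ regret is attainable with a number of outages that is independent of $T$ and polynomial in the numbers of players and arms. For every other feasible set, $\Theta(\log\log T)$ outages are necessary and sufficient. The first class strictly contains the matroids. When $M$ players share one channel, the exact number of outages needed is $M-1$.

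**Keywords:** multi-agent learning, combinatorial bandits, information asymmetry, implicit communication, 0/1 polytopes.

## 1 Introduction

In a combinatorial bandit, a learner repeatedly selects a feasible set of arms and collects the sum of their rewards (Gai et al., 2012). The paper *Multiplayer Combinatorial Bandits Under Information Asymmetry*, cited below as [MCB], divides this decision among $M$ players. Each pulls one of its own arms or abstains, and a joint action outside the feasible set $\mathcal F$ earns zero. In its hardest feedback model, Problem C, a player observes only its own reward.

The feasible set then doubles as a communication channel. All that a player can learn about the others is whether its own pulls were part of feasible actions. Regret treats an infeasible round like any other poor round. In a wireless network, however, it is a violated interference or power limit, and an operator would want to count such events separately.

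This leads to our question: *how often must the players leave $\mathcal F$ in order to learn at the optimal rate, and how does the answer depend on $\mathcal F$?* One might expect $\log\log T$ in all nontrivial cases, since even a two-armed bandit needs that many batches. We show that the answer depends on how the edges of $\operatorname{conv}(\mathcal F)$ relate to the minimal infeasible actions, which we call circuits.

**Our Contribution** We consider feasible sets that are closed under abstention, as interference and budget constraints are.

**(1) A bounded number of outages:** If the players moved by each multi-player edge lie in a common circuit, then $\mathrm{poly}(M,K)$ outages suffice for $O(\sqrt T)$ regret (Theorem 4).

**(2) A matching converse:** For every other feasible set, $\tilde O(\sqrt T)$ regret forces $\Omega(\log\log T)$ outages, even in expectation. This order is attained (Theorems 4 and 5).

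**(3) An exact threshold:** When at most one player may pull, $M-1$ outages give $O(\sqrt T)$ regret. With one fewer, the regret is larger by a power of $T$ (Theorem 2).

## 2 Related Works

**Information Asymmetry** Our model is Problem C of [MCB], which builds on Chang et al. (2022). The guarantees stated in [MCB] for this problem are gap-dependent, and they concern regret only.

**Communication Through Collisions** Boursier and Perchet (2019) introduced deliberate collisions as messages. The closest earlier algorithm is M-ETC-Elim (Boursier et al., 2020), which learns matchings with player-dependent means. It has regret $O(M^{3/2}\sqrt{KT\log T})$ and forces collisions in each of up to $\Theta(\log T)$ epochs. We borrow its method of exploring one near-optimal action per surviving arm.

When all players can sample the same arms, collisions can be avoided with high probability (Bubeck et al., 2021), and communication can be independent of $T$ (Wang et al., 2020; Yang et al., 2023). Here no player can sample another's arms. To our knowledge, the number of violations needed has not been characterized in terms of the constraint.

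**Batched Bandits** The $\log\log T$ scale and the exponents $1/(2-2^{-B})$ come from learning with few switches or batches (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). We use their time grid. Their lower bounds do not cover our players, who adapt in every round and choose when to communicate. Our confidence levels follow the ideas of Audibert and Bubeck (2009) and Auer and Ortner (2010).

**Communication Complexity and Polyhedra** Timing and silence as carriers of information were studied by Dhulipala et al. (2010) and Impagliazzo and Williams (2010). Our lower bound adapts the corner argument for number-on-the-forehead protocols (Chandra et al., 1983). Our upper bound uses short paths in 0/1 polytopes, as in Naddef (1989), and a counting lemma of Goemans (see Radzik, 1992). We reprove both.

## 3 Preliminaries

**Problem Structure** There are $M\ge2$ players, each with at most $K$ arms, and $d\le MK$ arms in total. A joint action $a=(a_1,\dots,a_M)$ assigns each player one of its arms or the null action. We identify $a$ with its set of pulled arms and with its indicator vector in $\{0,1\}^d$. For $w\in\mathbb R^d$, write $w(a)=\sum_{e\in a}w_e$.

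The feasible set $\mathcal F$ is *closed under abstention*: every subset of a feasible action is feasible. We delete arms that are infeasible even when pulled alone. The players know $\mathcal F$ and the horizon $T$, and they may agree on orderings and random seeds in advance.

**Information Asymmetry** Each arm $e$ independently produces i.i.d. rewards in $(0,1]$ with mean $\mu_e$. The Beta rewards used in the experiments of [MCB] are an example. A round whose joint action is infeasible is an *outage*. A pulling player observes its own reward, or zero in an outage, so it can tell whether an outage occurred. An abstaining player observes nothing.

**Regret and Outages** With $\mu^*=\max_{a\in\mathcal F}\mu(a)$, define
$$R_T=\mathbb E\sum_{t=1}^T\big(\mu^*-\mu(a(t))\,\mathbb I\{a(t)\in\mathcal F\}\big),\qquad V_T=\sum_{t=1}^T\mathbb I\{a(t)\notin\mathcal F\}.$$
The *worst-case regret* is the supremum of $R_T$ over reward distributions.

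**Circuits and Edges** A *circuit* is an inclusion-minimal infeasible joint action, and its players are those who pull in it. An *edge* $[a,b]$ is an edge of $\operatorname{conv}(\mathcal F)$. Equivalently, $a$ and $b$ are the only maximizers over $\mathcal F$ of some $w\in\mathbb R^d$. Let $D(a,b)=\{m:a_m\ne b_m\}$.

**Definition 1** *The set $\mathcal F$ is* covered *if, for every edge $[a,b]$, the set $D(a,b)$ is a single player or is contained in the players of one circuit.*

**Epochs and Estimates** Let $\lambda=\lceil2\ln d\rceil$. We assume $T>d\lambda$, since otherwise abstaining already meets our regret bounds. Let $H$ be the least integer with $d\lambda4^H\ge T$. Then
$$\sqrt{T/(d\lambda)}\le2^H\le2\sqrt{T/(d\lambda)}\le\sqrt T.\tag{1}$$

Both of our algorithms run in epochs, starting from level $0$. An epoch raises the level from $\ell^-=H-g$ to some $\ell$ with
$$\ell^-<\ell\le\ell^-+\lceil g/3\rceil.\tag{2}$$
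Write $\epsilon=2^{-\ell}$ and $\epsilon^-=2^{-\ell^-}$. The epoch begins with $d$ *blocks*, each repeating one feasible action for $(\lambda+3g)4^\ell$ rounds. The game therefore ends no later than the blocks of level $H$.

The owner of arm $e$ keeps a private estimate $x_e$, initially $0$. In each epoch that the arm survives, the owner *updates* $x_e$ in three steps:

1. Average the arm's rewards over one block.
2. Round to the nearest multiple of $\epsilon$.
3. Clip the result to within $\epsilon^--\epsilon$ of the previous estimate.

Thus $x_e\in[0,1]\cap\epsilon\mathbb Z$, and the intervals $[x_e-\epsilon,x_e+\epsilon]$ are nested over time.

## 4 The Single-Channel 0–1 Problem

Suppose each player has one arm and at most one player may pull.

### 4.1 Algorithmic idea

Reserve one round for each threshold $\theta$. In it, one player pulls if its estimate equals $\theta$, and another pulls if its estimate is well above $\theta$. An outage proves that the first player should retire. While the two estimates are close, all these rounds are feasible, so the comparison can be repeated at every level.

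To pass on a retired player's share of the time, we number the blocks $1,\dots,M$. The active players hold intervals that partition these numbers.

---
**Algorithm 1** `mRetire`

1. Player $m$ starts with the interval $\{m\}$.
2. **For** $\ell=1,2,\dots$:
   1. Each block is played by its holder alone. Each active player updates its estimate from its first block.
   2. Repeat the following *sweep* $M$ times. Use one round for each interval $I\subseteq[M]$, each block $p\notin I$ adjacent to $I$, and each $\theta\in[0,1]\cap\epsilon\mathbb Z$.
      - The player whose interval is exactly $I$, if any, pulls if its estimate equals $\theta$.
      - The holder of $p$ pulls if its estimate exceeds $\theta+2\epsilon$.
      - On an outage, the first player retires and the second adds $I$ to its interval.
---

**Theorem 2** *Consider the single-channel problem.*

*(a) Algorithm 1 has $V_T\le M-1$ on every run, and $R_T=O(M^{5/2}\sqrt T)$.*

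*(b) Let $0\le B\le M-2$. A strategy with $V_T\le B$ almost surely on every instance has worst-case regret $\Omega\big(T^{1/(2-2^{-B})}\big)$, with a constant depending on $M$.*

The proof is in the appendix. In particular, two players need only one outage over the entire game.

## 5 The Joint Arm Problem

We now allow any $K$ and any $\mathcal F$ closed under abstention. Call a player *free* if it belongs to no circuit. A free player never affects feasibility. It can run MOSS, which has regret $O(\sqrt{KT})$ (Audibert and Bubeck, 2009), and skip the observations from outage rounds. The remaining players' polytope is a face of $\operatorname{conv}(\mathcal F)$ with the same circuits, so it is covered if $\mathcal F$ is. For the upper bounds we may therefore assume that no player is free.

### 5.1 Polling through a circuit

**Lemma 3** *Suppose each player of a circuit $c$ holds a bit. In fewer than $M$ rounds, all players can learn whether every bit equals 1. If the answer is no, there is no outage.*

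**Proof:** In the first round, each player of $c$ pulls its arm of $c$ exactly when its bit is 1, and everyone else abstains. By minimality, an outage occurs exactly when all bits are 1. Each player of $c$ now knows the answer, from its own bit or from its reward.

Each remaining player then pulls an arm in a round of its own. In that round, the players of $c$ play $c$ if the answer is yes and abstain otherwise. $\square$

We call this procedure a *poll*. To poll a subset of a circuit's players, give the other members the bit 1. A player can *publish* one of $N$ possible values by writing it with two digits in base $\lceil\sqrt N\rceil$ and being polled on each value of each digit. This takes $2\lceil\sqrt N\rceil$ polls, two of which answer yes.

### 5.2 Monitoring the edges

The players maintain a common set $W$ of surviving actions, the set $E$ of arms that these actions use, and the last published estimates $z$. Early epochs always end with publication. In the last $h$ levels, the players publish only if some edge shows that $W$ is out of date.

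Call an edge $[a,b]$ with $a,b\in W$ *steep* for $y\in\mathbb R^E$ if
$$|y(a)-y(b)|>2\epsilon\,|a\triangle b|.$$
The candidates for the current vector of private estimates form the set
$$\mathcal Y=\{y\in(\epsilon\mathbb Z)^E:\ |y_e-z_e|<2^{h-H}\text{ for all }e\in E\}.$$

---
**Algorithm 2** `mEdgeMonitor`

**Require:** Horizon $T$, feasible set $\mathcal F$, integer $h\ge0$

1. Set $\ell\leftarrow0$, $W\leftarrow\mathcal F$, $E\leftarrow$ all arms, and $z\leftarrow0$.
2. **While** rounds remain:
   1. Set $g\leftarrow H-\ell$. If $g>h$, the epoch is *scheduled* and $\ell\leftarrow\ell+\lceil g/3\rceil$. Otherwise it is *monitored* and $\ell\leftarrow\ell+1$.
   2. For each $e\in E$, play a block of the first action of $W$ containing $e$, and update $x_e$. Fill the other blocks with the first action of $W$.
   3. If the epoch is monitored, go through the vectors $y\in\mathcal Y$ that have a steep edge. For each, take its first steep edge $[a,b]$ and poll whether $x=y$ on $a\triangle b$. Stop at the first yes, called an *alarm*.
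   4. If the epoch is scheduled or has an alarm, publish $x_e$ for all $e\in E$. Then set $z\leftarrow x$ on $E$ and
   $$W\leftarrow\Big\{a\in\mathcal F:\ a\subseteq E,\ z(a)\ge\max_{b\in\mathcal F,\,b\subseteq E}z(b)-2M\epsilon\Big\},\qquad E\leftarrow\bigcup_{a\in W}a.$$
---

The monitoring poll involves only the players in $D(a,b)$, so it is available when $\mathcal F$ is covered. With $h=0$, no epoch is monitored.

**Theorem 4** *In both cases below, Algorithm 2 satisfies*
$$R_T=O\Big(M^{3/2}\sqrt{KT\log(MK)}+M^3K\,T^{1/4}\log T\Big).$$

*(a) If $\mathcal F$ is covered and $h=\max\{0,\lfloor(\log_2T)/(4d)\rfloor-1\}$, then $V_T=O(M^3K^2\log^2(MK))$ on every run.*

*(b) For any $\mathcal F$, the choice $h=0$ gives $V_T=O(M^2K\log\log T)$ on every run.*

The proof is in the appendix and has three steps. After $O(\log d)$ scheduled epochs, $\mathcal Y$ is small enough to scan. If no edge is steep, every surviving action is nearly optimal. Finally, the differences between action values occupy only $O(d\log d)$ dyadic scales, whatever the means are, which limits the number of alarms.

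### 5.3 Uncovered edges force outages

For an integer $J\ge1$, let $A_J=T^{1/(2-2^{1-J})}$.

**Theorem 5** *If $\mathcal F$ is not covered, there is $\gamma=\gamma(\mathcal F)>0$ with the following property. Let $T\ge4^{2^J}$, and let $R$ be the worst-case regret of any strategy.*

*(a) If $R\le\gamma A_J$, then $\mathbb E V_T\ge J/(4M)$ on some instance.*

*(b) If $R\le\gamma^JA_J$, then $\mathbb P(V_T\ge J)>0$ on some instance.*

The proof is in the appendix. It starts with the two ends of an uncovered edge tied and perturbs one player's mean in either direction. The other players must react, so one of the two perturbations causes an outage. The circuit responsible omits some player of the edge. Changing that player's mean restores the tie without preventing the outage, and the argument repeats at a finer scale.

**Corollary 6** *Fix $\mathcal F$. If it is covered, $O(\sqrt T)$ regret is attainable with $O(1)$ outages. Otherwise, $O(\sqrt T)$ regret is attainable with $O(\log\log T)$ outages, and every strategy with worst-case regret $\tilde O(\sqrt T)$ has*
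$$\sup\ \mathbb EV_T\ge(1-o(1))\,\frac{\log_2\log T}{4M},$$
*where the supremum is over instances.*

**Proof:** The upper bounds are Theorem 4. Since $A_J\ge\sqrt T\cdot T^{2^{-J-1}}$, Theorem 5(a) applies with $J=\log_2\log T-O(\log\log\log T)$. $\square$

**Remark 7 (More informative outages)** The lower-bound proofs still hold if each outage reveals all past rewards to everyone and pays any amount up to $\mu^*$. By Proposition 8(c), they therefore apply to the collision model of Boursier et al. (2020). With $K\ge M\ge3$, worst-case regret $\tilde O(\sqrt T)$ in that model requires $\Omega(\log\log T)$ collisions.

## 6 Examples

**Proposition 8** *Parts (a), (b) and (d) concern one arm per player.*

*(a) The independent sets of a matroid are covered.*

*(b) The independent sets of an interference graph are covered exactly when the graph is a disjoint union of cliques.*

*(c) Suppose each player's arms are the same $K$ channels, and no channel may be shared. Then $\mathcal F$ is covered exactly when $M=2$ or $K=1$.*

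*(d) The budget constraint with costs $(1,1,1,2)$ and budget $3$ is covered but is not a matroid.*

**Proof:** (a) Let $[a,b]$ be an edge with $|D(a,b)|\ge2$, exposed by $w$. By Lemma 12, $w$ is positive on $a\cup b$, so $a$ and $b$ are bases of the restriction to $a\cup b$. Symmetric basis exchange gives $e\in a\setminus b$ and $f\in b\setminus a$ such that $a-e+f$ and $b-f+e$ are bases. Their weights sum to $2w(a)$, so both are optimal. Hence $b=a-e+f$. The set $a\cup b$ is dependent, and a circuit in it must contain both $e$ and $f$.

(b) A disjoint union of cliques gives a matroid. Any other graph has an induced path on three vertices. Give these weights $1,2,1$ in order, and give all other vertices negative weight. This exposes an edge that moves three players, whereas every circuit has two.

(c) The circuits are the pairs of players on a common channel, which settles $M=2$. The case $K=1$ follows from (a). Otherwise, give the (player, channel) arms $(1,1),(2,1),(2,2),(3,2)$ weights $1,2,2,1$, and all other arms negative weight. This again exposes an edge that moves three players.

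(d) The maximal sets $\{1,2,3\}$ and $\{1,4\}$ have different sizes, so this is not a matroid. The circuits are the sets $\{i,j,4\}$, so an uncovered edge would move players 1, 2 and 3. The feasible pairs that do so fall into two groups:

- the four complementary pairs inside $\{1,2,3\}$;
- the pair $(\{1,2,3\},\{4\})$ and the three pairs $(\{i,j\},\{k,4\})$.

The pairs in each group share a midpoint, so none is an edge. $\square$

## 7 Conclusions and Future Work

The number of outages needed for square-root regret is either bounded or of order $\log\log T$, and the edges and circuits of $\mathcal F$ determine which. The sum constraint with costs $(1,1,2)$ and budget $2$, which is a three-vertex path, needs unboundedly many. Adding a unit-cost player and one unit of budget makes the number bounded.

The dependence of the outage count on $M$ and $K$ is exact only for the single channel. Algorithm 2 searches over edges and is not claimed to be computationally efficient. Feasible sets that are not closed under abstention, and rewards that can equal zero, lie outside our classification.

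## References

- [MCB] *Multiplayer Combinatorial Bandits Under Information Asymmetry.* Manuscript.
- Audibert, Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer, Ortner (2010). UCB revisited. *Periodica Mathematica Hungarica*.
- Boursier, Kaufmann, Mehrabian, Perchet (2020). A practical algorithm for multiplayer bandits when arm means vary among players. *AISTATS*.
- Boursier, Perchet (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*.
- Bubeck, Budzinski, Sellke (2021). Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. *COLT*.
- Cesa-Bianchi, Dekel, Shamir (2013). Online learning with switching costs and other adaptive adversaries. *NeurIPS*.
- Chandra, Furst, Lipton (1983). Multi-party protocols. *STOC*.
- Chang, Jafarnia-Jahromi, Jain (2022). Online learning for cooperative multi-player multi-armed bandits. *CDC*.
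- Dhulipala, Fragouli, Orlitsky (2010). Silence-based communication. *IEEE Transactions on Information Theory*.
- Gai, Krishnamachari, Jain (2012). Combinatorial network optimization with unknown variables. *IEEE/ACM Transactions on Networking*.
- Gao, Han, Ren, Zhou (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Impagliazzo, Williams (2010). Communication complexity with synchronized clocks. *CCC*.
- Naddef (1989). The Hirsch conjecture is true for (0,1)-polytopes. *Mathematical Programming*.
- Perchet, Rigollet, Chassang, Snowberg (2016). Batched bandit problems. *Annals of Statistics*.
- Radzik (1992). Newton's method for fractional combinatorial optimization. *FOCS*.
- Wang, Hu, Chen, Wang (2020). Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*.
- Yang, Wang, Hajiesmaili, Zhang, Lui, Towsley (2023). Cooperative multi-agent bandits: Distributed algorithms with optimal individual regret and constant communication costs. arXiv:2308.04314.

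## A Important Lemmas

At the end of a run, let $\nu_e$ be the point of arm $e$'s last interval that is closest to $\mu_e$. Then $\nu\in[0,1]^d$. Because the intervals are nested, on every run each estimate computed at precision $\epsilon$ satisfies
$$|x_e-\nu_e|\le\epsilon.\tag{3}$$
Let $\Delta_\nu(a)=\max_{b\in\mathcal F}\nu(b)-\nu(a)$.

**Lemma 9** *Suppose every block plays an action with $\Delta_\nu\le12M\epsilon^-$. Then the blocks contribute $O(M\sqrt{d\lambda T})$ to the regret.*

**Proof:** By (2), the sum of $\Delta_\nu$ over the blocks of an epoch is at most
$$d(\lambda+3g)4^\ell\cdot12M2^{-\ell^-}\le48Md\,2^H(\lambda+3g)2^{-g/3}.$$
Different epochs have different integers $g\ge1$. The total is therefore $O(Md\lambda2^H)$, which is $O(M\sqrt{d\lambda T})$ by (1).

The true gap of an action is at most $\Delta_\nu+\|\nu-\mu\|_1$, so it remains to bound $\mathbb E\|\nu-\mu\|_1$. Suppose the previous interval contains $\mu_e$ and the block average is within $\epsilon/2$ of $\mu_e$. The interval around the rounded average then contains $\mu_e$. Clipping slides it just far enough to fit inside the previous interval, so it still contains $\mu_e$.

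By Hoeffding's inequality, $\mu_e$ is first excluded in a given epoch with probability at most $2e^{-(\lambda+3g)/2}\le2\cdot4^{-g}/d$. In that case, both $\mu_e$ and $\nu_e$ lie in the previous interval, whose length is $2^{g+1-H}$. Summing over arms and epochs gives
$$T\,\mathbb E\|\nu-\mu\|_1\le4T2^{-H}\sum_{g\ge1}2^{-g}\le4\sqrt{d\lambda T}.\qquad\square$$

**Lemma 10** *Let $W=\{a\in\mathcal F:a\subseteq E,\ z(a)\ge\theta\}$, and let $b$ maximize $z$ over $W$. Each $a\in W$ is joined to $b$ by a path of edges with vertices in $W$ and total Hamming length $|a\triangle b|\le2M$.*

**Proof:** Suppose $a\ne b$. Fixing the coordinates on which $a$ and $b$ agree defines a face of $\operatorname{conv}(\mathcal F)$, all of whose vertices are subsets of $E$. The vector $b-a$ is a nonnegative combination of the edge directions of this face at $a$. Since $z(b)\ge z(a)$, some neighbor $a'$ in the face has $z(a')\ge z(a)$, and so $a'\in W$. Moreover, $|a\triangle a'|+|a'\triangle b|=|a\triangle b|$. The claim follows by induction on $|a\triangle b|$. $\square$

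**Lemma 11 (Goemans)** *Let $\nu\in\mathbb R^d$ and $y_1,\dots,y_q\in\{-1,0,1\}^d$. If the numbers $\nu\cdot y_i$ are positive and each is at most half of the preceding one, then $q=O(d\log d)$.*

**Proof:** Each number exceeds the sum of all later ones, so their $2^q$ subset sums are distinct. The corresponding vector sums are distinct points of $\{-q,\dots,q\}^d$. Hence $2^q\le(2q+1)^d$. $\square$

**Lemma 12** *If $w$ exposes an edge $[a,b]$ with $|D(a,b)|\ge2$, then $w_e>0$ for all $e\in a\cup b$.*

**Proof:** Suppose $a\subset b$. Then $|b\setminus a|\ge2$. For $e\in b\setminus a$, the feasible actions $a+e$ and $b-e$ differ from $a$ and $b$ but have the same midpoint, which is impossible for an edge. Thus neither endpoint contains the other.

For $e\in a$, the feasible action $a-e$ is therefore not an endpoint, and so $w(a-e)<w(a)$. The same argument applies to $b$. $\square$

## B Proofs of the Upper Bounds

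### B.1 Proof of Theorem 2(a)

At most two players pull in a sweep round. In an outage, both observe it and two adjacent intervals merge. Hence the intervals always form a partition, the blocks are feasible, and there are at most $M-1$ outages.

By (3), a retiring player has a strictly smaller value of $\nu$ than the player who replaces it. A maximizer of $\nu$ therefore stays active.

Among the $M$ sweeps of a completed epoch, one has no outage, and the later sweeps repeat it exactly. At that point, the estimates of players with adjacent intervals differ by at most $2\epsilon$. By (3), every active player has $\Delta_\nu\le2M\epsilon$. This bound also holds at level $0$, so Lemma 9 applies with $d=M$.

The sweeps of level $\ell$ take $O(M^32^\ell)$ rounds, each costing at most 1. Their total cost is $O(M^32^H)=O(M^{5/2}\sqrt T)$, and the bound of Lemma 9 is no larger in order. $\square$

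### B.2 Proof of Theorem 4

All players learn every poll result, so they agree on $W$, $E$, $z$ and the schedule. The set $W$ always has the form required in Lemma 10.

**Alarms detect steep edges.** In a monitored epoch, $z$ dates from a level $\ell'\ge H-h$, where the initialization counts as level $0$. Nesting gives $|x_e-z_e|\le2^{-\ell'}-\epsilon$ for $e\in E$, so $x\in\mathcal Y$. If $x$ has a steep edge, the poll for $y=x$ would answer yes. Conversely, a yes shows that the polled edge is steep for $x$. Thus a completed scan raises an alarm exactly when $x$ has a steep edge.

**Survivors are nearly optimal.** Fix a maximizer $a^\nu$ of $\nu$ over $\mathcal F$. We claim that initially, and after every completed epoch,
$$a^\nu\in W\quad\text{and}\quad\Delta_\nu(a)\le12M\epsilon\ \text{ for all }a\in W.\tag{4}$$
This is clear at level $0$. For the inductive step, there are two cases.

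If the epoch ends with publication, (3) gives $|z(a)-\nu(a)|\le M\epsilon$ for every action $a\subseteq E$. Hence $a^\nu$ survives, and every survivor has $\Delta_\nu\le4M\epsilon$.

Otherwise, $W$ is unchanged and no edge is steep for $x$. By (3), every edge $[a,b]$ inside $W$ satisfies $|\nu(a)-\nu(b)|\le3\epsilon|a\triangle b|$. By Lemma 10, the $\nu$-value of every survivor is within $6M\epsilon$ of the $\nu$-value of a fixed maximizer of $z$. Since $a^\nu$ is a survivor, (4) follows.

**Number of alarms.** Consider an alarm at precision $\epsilon$. Apply (3) to its steep edge, and apply (4) at the previous precision $2\epsilon$. This gives a vector $y=\pm(a-b)\in\{-1,0,1\}^d$ with
$$\epsilon<\nu\cdot y\le24M\epsilon.$$
Different alarms occur at different levels. If we keep every $\lceil\log_2(48M)\rceil$-th alarm, the resulting vectors satisfy the hypothesis of Lemma 11. Hence every run has $O(d\log^2d)$ alarms.

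**Number of outages.** A scheduled epoch has $g\ge h+1$ and reduces $g$ to at most $2g/3$. Initially $g=H\le\frac12\log_2T$. For $h=0$, there are therefore $O(\log\log T)$ scheduled epochs. In case (a), we have $h+1\ge(\log_2T)/(8d)$, so there are $O(\log d)$.

An epoch that is scheduled or has an alarm contains at most $2d+1$ yes answers, and other epochs contain none. Each yes causes fewer than $M$ outages. This proves both bounds on $V_T$.

**Regret.** By (4) and Lemma 9, the blocks cost $O(M\sqrt{dT\log d})$. Monitoring occurs only when $h>0$, and then $|\mathcal Y|\le2^{(h+1)d}\le T^{1/4}$. By (1), publication takes $O(d2^{H/2})=O(dT^{1/4})$ polls.

Each poll costs at most $M^2$, including the loss to any free players, and there are at most $H$ epochs. All polls together therefore cost $O(M^2dT^{1/4}\log T)$. Free players add $O(M\sqrt{KT})$. $\square$

## C Proofs of the Lower Bounds

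### C.1 Windows and coupled runs

Both proofs use instances indexed by $u\in[-\rho,\rho]^D$, where $D$ is a set of players. All rewards take values in $\{\eta,1\}$ for a fixed $\eta>0$. The coordinate $u_m$ shifts the mean of one arm of player $m$ by $u_m$ or $-u_m$, and the shifted means stay inside $(\eta,1)$.

Write $\mathbb P_u$ for the joint law of all random seeds and the full table of rewards. By Pinsker's inequality, there is a constant $\kappa\ge\max\{1,2/\rho\}$ such that the laws of the seeds and the first $s$ rounds of the table satisfy
$$\mathrm{TV}\big(\mathbb P_u^{\le s},\mathbb P_v^{\le s}\big)\le\kappa\sqrt s\,\|u-v\|_\infty.\tag{5}$$

Fix $J\ge1$, $T\ge4^{2^J}$ and $\beta\in(0,1)$. Assume that the worst-case regret satisfies
$$R\le\beta^2A_J/(2\kappa).\tag{6}$$
Define
$$t_j=A_J^{\,2-2^{1-j}},\qquad\delta_j=\frac{\beta}{\kappa\sqrt{t_{j-1}}}.$$
Then $t_0=1$, $t_J=T$ and $t_j=A_J\sqrt{t_{j-1}}\ge4t_{j-1}$. *Window $j$* consists of the $n_j\ge t_j/2$ rounds in $(t_{j-1},t_j]$. Let $O_j$ be the event that it contains an outage. These choices give
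$$\frac{R}{n_j\delta_j}\le\beta,\qquad\sum_{k\ge j}\delta_k\le2\delta_j\le\rho.\tag{7}$$
We will start at $u^0=0$ and move by at most $\delta_j$ at step $j$. By (7), every instance used lies in the allowed range.

Fix $j$ and $u$, and put $s=\lfloor t_{j-1}\rfloor$. Draw the seeds and the first $s$ rounds from $\mathbb P_u$. For each $v$ with $\|v-u\|_\infty\le\delta_j$, define *run $v$* by continuing from this common past with rewards from instance $v$. Generate the later rewards of all runs by thresholding the same independent uniform variables. By (5), the law of run $v$ is within total variation $\beta$ of $\mathbb P_v$.

For $t>s$, let $\tilde a_m(t,v_m)$ be the action that player $m$ would take if no round strictly between $s$ and $t$ were an outage. It is determined by the common past and the player's own later rewards, so it depends on $v$ only through $v_m$. Write $\tilde a(t,v)$ for the resulting joint action. Let $O^v$ be the event that run $v$ has an outage in window $j$. We use two facts.

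**(F1)** Run $v$ plays $\tilde a(t,v)$ up to and including its first outage after round $s$. Hence $O^v$ occurs exactly when $\tilde a(t,v)\notin\mathcal F$ for some $t$ in the window.

**(F2)** Let $f^v$ be the fraction of the window in which run $v$ plays a feasible action whose gap under $v$ is at least $\delta_j/2$. Then $\mathbb Ef^v\le2R/(n_j\delta_j)+\beta\le3\beta$.

**Lemma 13** *Let $\mathcal V$ be a nonempty list of at most $2M$ instances within $\delta_j$ of $u$. Suppose that the probability that no $O^v$, $v\in\mathcal V$, occurs is at most $3\beta|\mathcal V|$. Then for every event $G$ determined by the seeds and the first $s$ rounds, some $v\in\mathcal V$ satisfies*
$$\mathbb P_v(G\cap O_j)\ge\frac{\mathbb P_u(G)}{2M}-4\beta.$$

**Proof:** In the coupling,
$$\mathbb P_u(G)\le\sum_{v\in\mathcal V}\big(\mathbb P(G\cap O^v)+3\beta\big).$$
Take the largest term. Passing from run $v$ to $\mathbb P_v$ loses at most $\beta$. $\square$

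### C.2 Proof of Theorem 5

**The instances.** Let $[a,b]$ be an edge such that $D=D(a,b)$ has at least two players and no circuit contains all of them. Let $U=a\cup b$, and let $w$ expose the edge. By Lemma 12, we can scale $w$ so that $0<w_e\le\frac12$ on $U$.

The *trace* of an action is its intersection with $U$. For a feasible $c\subseteq U$, let $r(c)$ be the largest number of arms outside $U$ in a feasible action with trace $c$.

Give each arm outside $U$ the constant reward $\eta$. Give the arms of $U$ the means $w_e$, and add $\eta(r(b)-r(a))$ to the mean of one arm of $a\setminus b$. The best action with trace $a$ now ties with the best action with trace $b$.

For each $m\in D$, choose an arm $e_m\in a\triangle b$ of player $m$. Instance $u$ adds $u_m$ to its mean if $e_m\in a$, and subtracts $u_m$ otherwise. Choose $\eta$ and then $\rho$ small enough that, for all $u$:

- the means on $U$ lie in $(\eta,1)$;
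- the best values of the traces $a$ and $b$ both exceed those of all other traces.

The best value of trace $a$ minus that of trace $b$ equals $\sum_mu_m$. Call $u$ a *tie* if this sum is zero.

**One window.** Let $u$ be a tie, and fix distinct players $i,i'\in D$. With $\mathbf 1_m$ denoting a unit vector, define
$$v^\pm=u\pm\delta_j\mathbf 1_{i'},\qquad v^{\pm,m}=v^\pm\mp\delta_j\mathbf 1_m\quad(m\in D).$$
Let $\mathcal V$ list the $2|D|$ instances $v^{\pm,m}$. All of them are ties within $\delta_j$ of $u$.

Suppose $O^{v^+}$ occurs. By (F1), some $\tilde a(t,v^+)$ in the window contains a circuit. This circuit omits a player $m\in D$. The action $\tilde a(t,v^{+,m})$ differs from $\tilde a(t,v^+)$ at most in coordinate $m$, so it contains the same circuit. By (F1) again, $O^{v^{+,m}}$ occurs. The same reasoning applies to $v^-$.

Consequently, if no $O^v$ with $v\in\mathcal V$ occurs, then runs $v^+$ and $v^-$ have no outage in the window. Player $i$ then acts identically in the two runs. Exactly one of $a$ and $b$ contains $e_i$, so no round can have trace $a$ in run $v^+$ and trace $b$ in run $v^-$. Each round thus has gap at least $\delta_j$ in one of these runs, which gives $f^{v^+}+f^{v^-}\ge1$.

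By (F2), this has probability at most $6\beta\le3\beta|\mathcal V|$. Lemma 13 therefore applies at every tie and returns another tie.

**Part (a).** Take $\beta=1/(24M)$. Starting from $u^0=0$, apply Lemma 13 with $G$ the whole space. This gives ties $u^1,\dots,u^J$ with $\mathbb P_{u^j}(O_j)\ge1/(2M)-4\beta$.

For $j<J$, (7) gives $\|u^J-u^j\|_\infty\le2\delta_{j+1}$. The event $O_j$ is determined by round $\lfloor t_j\rfloor$, so by (5) its probability changes by at most $2\beta$ between these two instances. Hence
$$\mathbb P_{u^J}(O_j)\ge\frac1{2M}-6\beta=\frac1{4M}\qquad\text{for all }j\le J.$$
Summing over the windows gives $\mathbb E_{u^J}V_T\ge J/(4M)$.

**Part (b).** Take $\beta=(2M)^{-J}/9$, and at step $j$ use $G=O_1\cap\dots\cap O_{j-1}$. Iterating Lemma 13 gives
$$\mathbb P_{u^J}(O_1\cap\dots\cap O_J)\ge(2M)^{-J}-8\beta>0.\tag{8}$$
In both parts, the choice $\gamma=1/(1152\kappa M^2)$ makes the theorem's hypothesis imply (6). $\square$

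### C.3 Proof of Theorem 2(b)

Take $D=[M]$, $\eta=\frac12$, $\rho=\frac18$ and means $\frac34+u_m$. Set $J=B+1\le M-1$ and $\beta=(2M)^{-J}/9$. Let $T\ge4^{2^J}$, and suppose that (6) holds.

Assume that a set $S$ of $k\ge2$ players ties for the largest mean in $u$. Let $\mathcal V$ consist of
$$v^0=u+\tfrac{\delta_j}2\mathbf 1_S,\qquad v^m=v^0+\tfrac{\delta_j}2\mathbf 1_{S\setminus\{m\}}\quad(m\in S).$$
In each of these $k+1$ instances, at least $k-1$ players tie for the largest mean.

Suppose none of these runs has an outage in window $j$, and consider any round of the window. If no player of $S$ pulls in run $v^0$, that run has gap at least $\delta_j/2$. If some $m\in S$ pulls, then it also pulls in run $v^m$, because its own mean is the same in both. Run $v^m$ then has gap at least $\delta_j/2$. Thus $\sum_{v\in\mathcal V}f^v\ge1$, which by (F2) has probability at most $3\beta|\mathcal V|$. Lemma 13 applies.

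At $u^0=0$ all $M$ players tie, so this step can be taken $J\le M-1$ times. As in (8), some instance has $V_T\ge B+1$ with positive probability, contradicting the assumption on the strategy. Hence (6) fails, and $R=\Omega(A_{B+1})=\Omega\big(T^{1/(2-2^{-B})}\big)$. $\square$
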